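# The train–test gap of a ReLU autoencoder measures the latent structure it has learned, at every local minimum and every sample ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spiked cumulant model, a nonlinear autoencoder can recover a direction that PCA misses and still have the worse test loss. This advantage has so far been measured with the true spikes, or with labels built from them. We ask whether the reconstruction losses already contain it.

For a ReLU neuron they do. Let $\Gamma_n$ and $\Gamma$ be the amounts by which the training and test losses fall below those of the zero network, and let $n/d\to\alpha$. At every local minimum with nonzero output, the squared cosine between the weights and the latent subspace is $1-\alpha(\sqrt{\Gamma_n}-\sqrt\Gamma)^2+o(1)$. This holds for every $\alpha>0$ and every centered latent law of finite variance, with no replica assumption. It also holds at every saddle with nonvanishing overlap. The overlap with the spike invisible to PCA can therefore be estimated without labels.

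A Wasserstein form of the identity holds for leaky ReLU, and for general activations under a test on the training set. For tanh it fails wherever the overlap vanishes.

## 1 Introduction

Self-supervised models are often selected by their held-out loss. Other label-free scores exist, but their support is mostly empirical [2, 3]. Conde Mendes et al. [1] gave a solvable example in which the held-out loss selects the wrong model. Their data contain two latent directions, only one of which appears in the covariance. A ReLU autoencoder correlates with both, yet the linear autoencoder has the lower test loss. To exhibit the better representation, they use labels generated from the hidden direction.

We ask whether those labels are needed. *Can the overlap with the hidden direction be computed from reconstruction losses, by someone who knows neither the spikes nor the latent law?*

**The data model.** In an unknown orthonormal basis of $\mathbb R^d$, the i.i.d. samples are
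$$x_\mu=(a_\mu,g_\mu),\qquad a_\mu\sim P,\quad g_\mu\sim\mathcal N(0,I_{d-k}),\qquad \mu=1,\dots,n,$$
with $a_\mu$ and $g_\mu$ independent. The law $P$ on $\mathbb R^k$ is fixed and centered, with finite nonsingular covariance. We take $n/d\to\alpha\in(0,\infty)$.

The spiked cumulant model [4, 5], with orthogonal normalized spikes $u^\star,v^\star$ as in [1, Lemma 4.1], is the case $k=2$ with
$$a=\Big(\lambda+Z_1,\ \frac{\nu+Z_2}{\sqrt{1+\mathbb E\nu^2}}\Big).$$
Here $(\lambda,\nu)$ are centered latent variables and $Z_1,Z_2$ are independent standard Gaussians. We write $\beta=\mathbb E\lambda^2$.

**The analyzed autoencoder.** Absorbing a factor $\sqrt d$ into the weights, the network of [1] is $\hat x=w\,\sigma(w^\top x)$. Let $\mathcal L_n$ and $\mathcal L$ be its empirical and population squared errors. The *training and test gains* are
$$\Gamma_n=\mathcal L_n(0)-\mathcal L_n(w),\qquad \Gamma=\mathcal L(0)-\mathcal L(w).$$

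Write $w=\varrho\tilde w$, where $\tilde w=(m,b)$ is a unit vector and $m\in\mathbb R^k$. The quality of the representation is the *overlap* $\theta=|m|$. In the spiked cumulant model $\theta^2=\theta_u^2+\theta_v^2$, the sum of the squared cosines with the two spikes.

Let $X$ be the data matrix. We call $h=X\tilde w$ the *training code* and $Y=\tilde w^\top x$, for a fresh sample $x$, the *test code*. Averages over $\mu$ are written $\langle\cdot\rangle$. With $\sigma_\varrho(y)=\varrho\sigma(\varrho y)$,
$$\Gamma_n=2\langle\Phi_\varrho(h)\rangle,\qquad \Phi_\varrho(y)=y\sigma_\varrho(y)-\tfrac12\sigma_\varrho(y)^2,\qquad f=f_\varrho:=\Phi_\varrho'.$$

We assume that $\sigma$ is continuous and $C^2$ away from $0$, with $|\sigma'(y)|+(1+|y|)|\sigma''(y)|$ bounded. We also assume that $\sigma(0)=0$ or $\sigma\in C^1$. This includes the linear, ReLU, ELU, GELU, Swish, sigmoid and tanh activations.

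**Definition 1.1 (Stationary points).** Fix any $c\in(0,1)$ and any sequence $\delta_n\to0$. A weight vector is *stationary* if $c\le\varrho\le1/c$, $\langle f(h)^2\rangle\ge c$, and
$$\big|\tfrac1nX^\top f(h)-\langle hf(h)\rangle\,\tilde w\big|\le\delta_n .$$
We write $A\simeq B$ on a set of weights if the supremum of $|A-B|$ over that set tends to $0$ in probability.

The last condition says that the gradient is almost radial. It allows saddles, weight decay and spherical constraints.

**Validation without labels.** Our first result is:

> **At every nontrivial local minimum of the ReLU autoencoder, $\theta^2\simeq1-\alpha\big(\sqrt{\Gamma_n}-\sqrt\Gamma\big)^2$.**

The part of $\theta^2$ due to $u^\star$ can be read from the variance of the test code. Subtracting it gives the second:

> **The overlap with the spike invisible to PCA is a function of reconstruction losses.**

The closest earlier result in purpose is due to Bellec [6], who estimates from data the correlation of a *convex* M-estimator with an unknown index. The closest in form is due to Montanari and Zhou [7]. For Gaussian covariates, they show that the Wasserstein distance between training and test codes is asymptotically at most $\sqrt{(1-\theta^2)/\alpha}$ in every direction. They also note that the top singular vector of pure noise attains the bound. We show that every nontrivial local minimum of a nonconvex, nonlinear problem attains it, so that the bound becomes a measurement.

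## 2 Two baselines

**The test code alone does not determine the overlap.** In the spiked cumulant model put $\bar\nu=\nu/\sqrt{1+\mathbb E\nu^2}$. Then $Y$ has the law of
$$m_u\lambda+m_v\bar\nu+\sqrt{1-\mathbb E(m_v\bar\nu)^2}\;\xi,\qquad \xi\sim\mathcal N(0,1).$$
This depends on $m_v$ and $\bar\nu$ only through their product. Weakening the hidden spike while increasing $|m_v|$ therefore leaves the test gain of every activation unchanged. A formula valid for all latent laws must use the fact that $w$ was trained.

**The linear autoencoder.** Let $\sigma(y)=y$, $\mathbb E[\lambda\nu]=0$, $\gamma=1/\alpha$ and $\beta^2>\gamma$. The minimizer is the leading principal component. The classical limits [8, 9] are
$$\Gamma_n\to(1+\beta)\Big(1+\frac\gamma\beta\Big),\qquad \theta^2\to\frac{\beta^2-\gamma}{\beta^2+\beta\gamma},\qquad \Gamma=1+\beta\theta^2 .$$
Eliminating $\beta$ gives $\theta^2\simeq1-\alpha(\sqrt{\Gamma_n}-\sqrt\Gamma)^2$. This is unsurprising, since there is only one parameter to eliminate. For ReLU, all three quantities depend on the whole law $P$ and may depend on the minimum reached.

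## 3 ReLU autoencoder: the gap determines the overlap

For $\sigma(y)=y_+$ we have $\Gamma_n=(2\varrho^2-\varrho^4)\langle h_+^2\rangle$. A critical point with nonzero output on the training set therefore has $\varrho=1$, and we restrict to unit weights. Let $p$ be the fraction of training samples with $h_\mu>0$.

**Theorem 3.1 (Gap law for ReLU).** *For every $P$ and every $\alpha>0$,*
$$\theta^2\simeq1-\alpha\big(\sqrt{\Gamma_n}-\sqrt\Gamma\big)^2\tag{1}$$
*on each of the following sets:*

1. *all local minima of $\mathcal L_n$ with nonzero output;*
2. *all stationary points with $\theta\ge c$.*

*Moreover, on all stationary points, $r=\sqrt{1-\theta^2}$ is determined by the training set alone:*
$$r+\frac1r\simeq\max\Big\{2,\ \Big|\Gamma_n+\frac1\alpha-p\Big|\sqrt{\frac{\alpha}{\Gamma_n}}\Big\}.\tag{2}$$

The proof is in Appendices A and B.

*Idea of the proof.* Each stationary point is surrounded by a small ellipsoid of almost stationary points, whose volume is set by the Hessian determinant. Comparing this with the expected volume of all such points bounds the relative entropy of the training code.

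We express the determinant through a *complex* number $t$ of prescribed modulus. The entropy bound then compares the law of the code with the Gaussian-weighted arc length of the planar curve $y\mapsto y-tf(y)$.

For ReLU this curve is a pair of rays. Since the latents are centered, Gaussian concentration shows that the logarithm of its weighted length is at most $0$ on average. This forces equality everywhere. If $\theta>0$, equality also forces the two rays to form the real line. Then $t$ is real and $h-th_+$ has the law of the test code, which gives (1). ∎

**About optimization.** On the unit sphere, the gain is bounded and has an $O(1)$-Lipschitz gradient. Projected gradient descent from a random start, with a small constant step, therefore reaches tolerance $\delta$ within $O(\delta^{-2})$ iterations. The theorem applies to the resulting point without any analysis of the trajectory.

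**Connection with earlier landscape results.** Gaussian comparison combined with message passing describes *global* optima. This was done for non-negative PCA [10], to which the ReLU problem is dual, and for nonconvex generalized linear models under a replicon condition [11]. The Kac–Rice method [12, 13] reaches local minima, and Montanari and Saeed [14] characterize all of them for smooth losses and sufficiently large $\alpha$.

Our volume argument is a variant of that method. Like [15] for spin glasses, it covers approximate critical points. The real version of our determinant formula appears in [14]. The complex parameter and the arc-length bound are what remove the conditions on $\alpha$, on stability and on the index.

## 4 Other activations

Let $W$ be the Wasserstein-2 distance between the empirical law of $h$ and the law of $Y$. The general form of the gap law is
$$\theta^2\simeq1-\alpha W^2.\tag{3}$$
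Call $\sigma$ *two-slope* if $\sigma(y)=\sigma_\pm y$ for $\pm y\ge0$. Examples are the linear map, ReLU, leaky ReLU and $|y|$.

**Theorem 4.1 (Range of the gap law).** *Fix any $P$ and any $\alpha>0$.*

1. *If $\sigma$ is two-slope, (3) holds on all stationary points with $\theta\ge c$. It also holds on all stationary points with $\Gamma_n\ge c$ that are local minima on their sphere.*
2. *For any $\sigma$, put $\tau=(\alpha\langle f(h)^2\rangle)^{-1/2}$. Then (3) holds on all stationary points that satisfy*
$$\tau\sup f'\le1-c,\qquad \langle hf(h)\rangle\ge\Big\langle\frac{f'(h)}{(1-\tau f'(h))^2}\Big\rangle.\tag{4}$$
3. *Let $\sigma$ be odd, with $\sigma(y)$ and $y\sigma'(y)$ bounded. Then the infimum of $1-\alpha W^2$ over stationary points with $\theta\le\delta_n$ is positive and bounded away from $0$ in probability.*

Here $f'(0)$ denotes the right derivative. The proof is in Appendices B and C.

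**About the test.** Condition (4) involves neither $P$ nor $\theta$, and is checked in one pass over the training codes. It is an observable counterpart of the stability conditions in [11, 14]. The quantity $\langle hf(h)-f'(h)\rangle$ is asymptotically proportional to the mean curvature of the risk on the sphere. If it is at least $c$, then (4) holds once $\alpha$ exceeds a constant depending only on $c$ and $\sigma$.

**Connection with the replica prediction.** The saddle point equations of [1] imply $q-m_u^2-m_v^2=\alpha\,\mathbb E(\mathrm{prox}-Y)^2$, in the notation of that paper. Reading the proximal variable as the training pre-activation, this is (3) for the global minimizer. Item 1 proves that relation and extends it to the rest of the landscape.

For tanh at small $\alpha$, [1] reports a mismatch between this prediction and simulations. Item 3 shows that no stationary point with vanishing overlap has the predicted code statistics, however the argument of tanh is rescaled. On pure noise, $1-\alpha W^2$ reports structure that is absent, so item 2 needs a condition such as (4).

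## 5 Smaller gap = larger overlap

Among networks that satisfy (3), the overlap is the same decreasing function of $W$ for every activation. The two spikes can also be separated. Let $\Gamma^{\rm lin}=\mathbb EY^2$ be the test gain of the direction $\tilde w$ with the activation removed.

**Corollary 5.1 (The hidden overlap from losses).** *Consider the spiked cumulant model with $\mathbb E[\lambda\nu]=0$ and $\beta>0$. On both sets of Theorem 3.1,*
$$\theta_v^2\simeq1-\alpha\big(\sqrt{\Gamma_n}-\sqrt\Gamma\big)^2-\frac{\Gamma^{\rm lin}-1}{\beta}.$$
*Wherever (3) holds, the same is true with $W$ in place of $\sqrt{\Gamma_n}-\sqrt\Gamma$. For a weight vector chosen from the training data, the test quantities may be computed from $n_{\rm val}$ unlabeled samples, with $n_{\rm val}\to\infty$ arbitrarily slowly. If $\alpha\beta^2>1$, then $\beta$ is itself given by the gains of PCA:*
$$\beta\simeq\frac{\Gamma^{\rm PCA}-1}{1-\alpha\big(\sqrt{\Gamma_n^{\rm PCA}}-\sqrt{\Gamma^{\rm PCA}}\big)^2}.$$

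*Proof.* Since $\mathrm{Cov}(a)=\mathrm{diag}(1+\beta,1)$, we have $\Gamma^{\rm lin}=1+\beta\theta_u^2$. Subtract $\theta_u^2$ from (1) or (3). The possible laws of $Y$ form a $W_2$-compact family independent of $d$, so their empirical versions converge uniformly in probability. The last formula follows from Section 2. ∎

## 6 Conclusion

The test loss of a ReLU autoencoder can rank representations wrongly, but the training and test losses together determine the overlap. The identity requires no knowledge of the latent law or of the local minimum reached.

Our results concern one neuron and isotropic Gaussian noise, and give no rate of convergence. We do not know whether (4) can be dropped for ELU or GELU, or what replaces (1) for wider networks.

## A An entropy inequality for stationary points

### A.1 Limit states

Put $\gamma=1/\alpha$ and $N=d-k$. Let $A$ and $G$ have rows $a_\mu$ and $g_\mu$. We write $\|y\|_n^2=\langle y^2\rangle$ and $z(b)=Gb/|b|$. The projection orthogonal to $b$ is $\Pi_b$, and the volume of the unit ball of $\mathbb R^N$ is $\omega_N$. The standard Gaussian law is $\mathcal N$, with density $\phi$.

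The assumptions on $\sigma$ have three consequences, uniformly for $\varrho,\varrho'$ in compact subsets of $(0,\infty)$:

- $f_\varrho$ is Lipschitz;
- $|f_\varrho(y)-f_{\varrho'}(y)|\le C|\varrho-\varrho'|(1+|y|)$;
- $f'_\varrho(y)$ is jointly continuous for $y\ne0$.

Realize $(a_\mu)$ as one infinite sequence. Almost surely its empirical law tends to $P$ in $W_2$, and for large $n$ we have $\|X\|_{\rm op}\le C\sqrt n$ and $N/2\le|g_\mu|^2\le2N$ for all $\mu$. We work on this event, intersected with the countably many almost sure events below. It then suffices to verify each claim along a further subsequence of an arbitrary subsequence of stationary points.

We may thus assume that
$$\varrho_n\to\varrho,\quad m_n\to m,\quad |b_n|\to r,\quad \langle hf(h)\rangle\to M,\quad \langle f(h)^2\rangle\to F>0,$$
and replace $f_{\varrho_n}$ by $f=f_\varrho$. With $V(b)=\frac1nG^\top f(Am_n+Gb)-Mb$, stationarity gives
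$$|V(b_n)|\to0,\qquad \tfrac1nA^\top f(h)\to Mm.\tag{5}$$

We have $r>0$. Indeed, almost surely $|G^\top f_\varrho(Am)|^2/n^2\to\gamma\,\mathbb Ef_\varrho(m\cdot a)^2$ for all rational $(\varrho,m)$, hence for all $(\varrho,m)$ by continuity. If $r=0$, this gives $|V(b_n)|^2\to\gamma F$, contradicting (5).

Put $z=z(b_n)$. Passing to a subsequence, the empirical law of $(a_\mu,z_\mu)$ converges weakly to a law $Q$ with first marginal $P$. From now on $\mathbb E$ denotes expectation under $Q$, and $\mathbf E$ any other expectation. We may assume $\langle z^2\rangle\to\mathbb Ez^2+\mathcal E$, where $\mathcal E\ge0$. Under $Q$ set
$$s=m\cdot a,\qquad h=s+rz,\qquad D=f'(h).$$
We call these data a *limit state*. Taking the scalar product of $V(b_n)$ with $b_n$ gives
$$\langle zf(h)\rangle\to Mr.\tag{6}$$

### A.2 The Hessian determinant

We use the Marchenko–Pastur theorem in the following form [16]. Suppose the deterministic vectors $\mathbf D\in[-L,L]^n$ have empirical laws tending to the law of $D$. Then the spectral law of $G^\top\mathrm{diag}(\mathbf D)G/n$ tends almost surely to a compactly supported law $\mu_D$. For $\mathrm{Im}\,\zeta>0$, the function $t(\zeta)=\gamma\int(\zeta-x)^{-1}\mu_D(dx)$ solves
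$$\zeta=\frac\gamma t+\mathbb E\frac{D}{1-tD}.\tag{7}$$

**Lemma A.1.** *Almost surely, this convergence holds simultaneously for all such sequences $\mathbf D$, including those that depend on the data.*

*Proof.* For a bounded Lipschitz $\varphi$, consider $N^{-1}\mathrm{Tr}\,\varphi(G^\top\mathrm{diag}(\mathbf D)G/n)$ on the convex set $\|G\|_{\rm op}\le C\sqrt n$. By Hoffman–Wielandt it is $O(1/n)$-Lipschitz in $G$ for the Frobenius norm. By Weyl it is $O(1)$-Lipschitz in $\mathbf D$ for the supremum norm.

Compose it with the projection onto that convex set. A deviation $\epsilon$ from the mean then has probability at most $2e^{-\epsilon^2n^2/C}$, while an $\epsilon$-net of $[-L,L]^n$ has $e^{O(n)}$ points. Hence the deviation tends to $0$ uniformly in $\mathbf D$, almost surely. The means converge by [16]. ∎

For complex $t\neq0$ define
$$J_t=\frac{tD}{1-tD},\qquad \psi_\zeta(t)=\mathrm{Re}(\zeta t)+\mathbb E\log|1-tD|-\gamma\log|t|,\qquad\psi=\psi_M .$$

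**Lemma A.2.** *If $\mathrm{Im}\,\zeta>0$, then $\mathbb E|J_{t(\zeta)}|^2<\gamma$ and*
$$\gamma\int\log|\zeta-x|\,\mu_D(dx)=\gamma\log\frac\gamma e+\min_{\rho>0}\,\max_{|t|=\rho}\psi_\zeta(t).$$

*Proof.* Let $t_*=t(\zeta)$, so that $\mathrm{Im}\,t_*<0$, and let $J=J_{t_*}$. The imaginary part of (7) gives $\mathbb E|J|^2<\gamma$.

By (7), $t_*$ is a critical point of $\psi_\zeta$. The left side of the lemma equals $\gamma\log(\gamma/e)+\psi_\zeta(t_*)$, because both are real parts of primitives of $t(\zeta)$ and their difference vanishes as $\zeta\to i\infty$.

Any other point of the circle through $t_*$ is $t=t_*(1-u)$, with $2\,\mathrm{Re}\,u=|u|^2>0$. Use $\zeta t_*=\gamma+\mathbb EJ$ and $\log|1+y|\le\mathrm{Re}\,y+|y|^2/2$ to get
$$\psi_\zeta(t)-\psi_\zeta(t_*)=\mathbb E\log|1+uJ|-\mathrm{Re}\big(u(\gamma+\mathbb EJ)\big)\le\tfrac12|u|^2(\mathbb E|J|^2-\gamma)<0 .$$
So $t_*$ is the unique maximizer on its circle.

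The function $\psi_\zeta$ is subharmonic on $\mathbb C\setminus\{0\}$. By the three-circles theorem, $B(y)=\max_{|t|=e^y}\psi_\zeta(t)$ is convex. As $y\to y_*=\log|t_*|$, the maximizers tend to $t_*$, where the gradient vanishes. Hence $B(y)\le B(y_*)+o(|y-y_*|)$ on both sides of $y_*$. By convexity, $y_*$ minimizes $B$. ∎

**Lemma A.3.** *Let $u>0$ satisfy $\operatorname{ess\,sup}uD<1$ and $M\ge\mathbb E[D/(1-uD)^2]$. Then $u$ maximizes $\psi$ on $|t|=u$.*

*Proof.* Put $y=\cos\arg t$. On this circle $\psi$ equals $Muy+\frac12\mathbb E\log(1-2uDy+u^2D^2)$ plus a constant. This is concave in $y$, and its derivative at $y=1$ is nonnegative by hypothesis. ∎

### A.3 The volume argument

**Proposition A.4.** *In every limit state, $\mathrm{KL}:=\mathrm{KL}(Q\,\|\,P\otimes\mathcal N)$ is finite, and for every $\rho>0$,*
$$\mathrm{KL}+\frac{\mathcal E}2\le\frac\gamma2\log\frac{\gamma r^2}{eF}+\max_{|t|=\rho}\psi(t).\tag{8}$$

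*Proof.* **Step 1 (expected volume).** Let $\varphi(a,z)=\varphi_0(a,z)+\frac\eta2(z^2-K)_+$, with $\eta\in(0,1)$. Here $\varphi_0$ ranges over a countable family of bounded Lipschitz functions that suffices in the Donsker–Varadhan formula. Put $y(b)=f_{\varrho'}(Am'+Gb)$ and
$$I_n(\epsilon)=\int_{|b|\le R}\mathbf 1\{|\Pi_bG^\top y(b)|\le\epsilon n\}\,\|y(b)\|_n^{N-1}\,e^{n\langle\varphi(a,z(b))\rangle}\,db .$$
All the parameters $\eta,K,\varrho',m',R,\epsilon$ are rational.

For fixed $b$, the pairs $(a_\mu,z_\mu(b))$ are i.i.d. with law $P\otimes\mathcal N$. Given these pairs, $\Pi_bG^\top y(b)/n$ is a centered Gaussian vector in dimension $N-1$, with variance $\|y(b)\|_n^2/n$ per coordinate. Bounding its density by its maximum,
$$\mathbf EI_n(\epsilon)\le\omega_NR^N\,\omega_{N-1}\epsilon^{N-1}\Big(\frac n{2\pi}\Big)^{\frac{N-1}2}e^{n\Lambda(\varphi)},\qquad \Lambda(\varphi)=\log\int e^\varphi\,d(P\otimes\mathcal N).$$
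Markov's inequality, Borel–Cantelli and Stirling's formula give, almost surely,
$$\limsup_n\frac1n\log\frac{I_n(\epsilon)}{\omega_N\epsilon^N}\le\frac\gamma2\log\frac{eR^2}\gamma+\Lambda(\varphi).\tag{9}$$

**Step 2 (from volume to entropy).** Fix a rational $\kappa>0$ and a number $U$. Suppose that for every small $\epsilon$ and all large $n$ there is a set $S$ with these properties:

- $S$ lies within distance $O(\epsilon)$ of $b_n$;
- $|V(b)-V(b_n)|\le(1+\kappa)\epsilon$ on $S$;
- $\mathrm{vol}(S)\ge\omega_N\epsilon^Ne^{-nU-o(n)}$.

Take $R>r$, and take $(\varrho',m')$ close enough to $(\varrho,m)$, depending on $\epsilon$. By (5), the indicator in $I_n((1+2\kappa)\epsilon)$ equals $1$ on $S$. Also, on $S$,
$$\|y(b)\|_n^2=F+O(\epsilon),\qquad \langle\varphi(a,z(b))\rangle\ge\mathbb E\varphi_0+\eta\mathcal E/2-O(\epsilon).$$
Insert these bounds in (9). Let $\epsilon\to0$, $R\downarrow r$, $K\to\infty$ and $\eta\uparrow1$, in that order, and take the supremum over $\varphi_0$. This gives
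$$\mathrm{KL}+\frac{\mathcal E}2\le U+\gamma\log(1+2\kappa)+\frac\gamma2\log\frac{er^2}{\gamma F}.\tag{10}$$

**Step 3 (a ball).** The map $V$ is $C$-Lipschitz, so the ball of radius $\epsilon/C$ qualifies, with $U=\gamma\log C$. Thus $\mathrm{KL}<\infty$. In particular $h$ has no atom under $Q$, and the empirical law of $f'(h_\mu)$ tends to the law of $D$.

**Step 4 (an ellipsoid).** Let $B=G^\top\mathrm{diag}(f'(h))G/n-MI$ and $B_\kappa=(B^2+\kappa^2I)^{1/2}$. Draw $b$ uniformly from $\{|B_\kappa(b-b_n)|\le\epsilon\}$. Then $|B(b-b_n)|\le\epsilon$ and $|b-b_n|\le\epsilon/\kappa$. The increments $u_\mu=g_\mu^\top(b-b_n)$ satisfy $\mathbf E_bu_\mu^2\le2\epsilon^2/\kappa^2$ and $\mathbf E_bu_\mu^4\le12\epsilon^4/\kappa^4$. We have
$$V(b)-V(b_n)=B(b-b_n)+\tfrac1nG^\top\mathbf R,\qquad \mathbf R_\mu=f(h_\mu+u_\mu)-f(h_\mu)-f'(h_\mu)u_\mu .$$
Let $o_\epsilon(y)$ be the oscillation of $f'$ on $[y-\sqrt\epsilon,y+\sqrt\epsilon]$. Splitting according to whether $|u_\mu|\le\sqrt\epsilon$,
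$$\mathbf E_b\|\mathbf R\|_n^2\le\frac{2\epsilon^2}{\kappa^2}\langle o_\epsilon(h)^2\rangle+\frac{C\epsilon^3}{\kappa^4}.$$
The function $f'$ is bounded and continuous away from $0$, and $Q(h=0)=0$. So the right side is $o(\epsilon^2)$ as $n\to\infty$ and then $\epsilon\to0$.

By Markov's inequality, $|G^\top\mathbf R|/n\le\kappa\epsilon$ on at least half of the ellipsoid. The ellipsoid has volume $\omega_N\epsilon^N/\det B_\kappa$. By Lemmas A.1 and A.2, (10) therefore holds with
$$U=\gamma\int\log|M+i\kappa-x|\,\mu_D(dx)\le\gamma\log\frac\gamma e+\max_{|t|=\rho}\psi(t)+\kappa\rho .$$
Letting $\kappa\to0$ proves (8). ∎

### A.4 The arc-length measure

For complex $t$ put $H_t(y)=y-tf(y)$, and define
$$\pi_t(dy\mid s)=\frac{|H_t'(y)|}{\sqrt{2\pi}\,r}\exp\Big(-\frac{|H_t(y)-s|^2}{2r^2}\Big)dy,\qquad Z_t(s)=\pi_t(\mathbb R\mid s).$$
In the variable $z$, this measure has the following density with respect to $\mathcal N$:
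$$p_t=|1-tD|\exp\big(\tfrac12z^2-\tfrac12|z-tf(h)/r|^2\big).$$

**Lemma A.5.** *Let $t$ maximize $\psi$ on the circle $|t|=t_0:=r\sqrt{\gamma/F}$. Suppose that for some real $\upsilon$ we have $Z_t(s)\le e^{\upsilon s}$ for all $s$. Then:*

1. *$Z_t(s)=e^{\upsilon s}$ almost surely under $Q$;*
2. *the law of $h$ given $a$ is $\pi_t(\cdot\mid s)/Z_t(s)$;*
3. *the empirical laws of $|H_t(h_\mu)|^2$ are uniformly integrable.*

*Proof.* By (6) and $|t|^2F=\gamma r^2$,
$$\langle|z-tf(h)/r|^2\rangle\to\mathbb Ez^2+\mathcal E-2M\,\mathrm{Re}\,t+\gamma .$$
By Fatou's lemma, this limit equals $\mathbb E|z-tf(h)/r|^2+\mathcal E_t$ for some $\mathcal E_t\ge0$.

At $\rho=t_0$, the right side of (8) is $-\gamma/2+M\,\mathrm{Re}\,t+\mathbb E\log|1-tD|$. Hence (8) reads
$$\mathrm{KL}+\mathcal E_t/2\le\mathbb E\log p_t .$$
On the other hand, Gibbs' inequality conditional on $a$, together with $\mathbb Es=0$, gives
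$$\mathbb E\log p_t\le\mathrm{KL}+\mathbb E\log Z_t(s)\le\mathrm{KL}.$$
All these inequalities are thus equalities. This gives the first two claims and $\mathcal E_t=0$. The third follows because the empirical laws of $|a_\mu|^2$ are uniformly integrable. ∎

## B Proofs of the gap laws

Call a limit state *balanced* if there is a real $t$ with $t^2F=\gamma r^2$ such that:

- $H_t$ is increasing and bi-Lipschitz;
- $H_t(h)=s+r\xi$, with $\xi\sim\mathcal N$ independent of $a$;
- the empirical law of $h_\mu$ converges in $W_2$.

The test code converges in $W_2$ to $s+r\xi$, and increasing couplings are optimal on the line. In a balanced state we therefore have
$$W^2\to\mathbb E(h-H_t(h))^2=t^2F=\gamma r^2,$$
which is (3). Moreover $z=\xi+tf(h)/r$, so (6) and Gaussian integration by parts give
$$M=\frac\gamma t+\mathbb E\frac D{1-tD}.\tag{11}$$

### B.1 Proof of Theorem 4.1, first item

Here $f(y)=D_\pm y$ for $\pm y>0$, with $D_\pm$ not both zero. Let $t$ be as in Lemma A.5.

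**Step 1 (the weighted length of two rays).** Put $\kappa_\pm=\cos\arg(1-tD_\pm)$, with $\kappa_\pm=0$ if $1-tD_\pm=0$. Let $\ell(y)=\kappa_\pm y$ for $\pm y\ge0$, and let $u=s/r$. On each half-line, substitute $\xi=|1-tD_\pm|\,y/r$. This gives
$$Z_t(s)\le e^{-u^2/2}\,\mathbf Ee^{u\ell(\xi)},\qquad\xi\sim\mathcal N,\tag{12}$$
with equality exactly when both $1-tD_\pm$ are nonzero.

For a Brownian motion $B$,
$$\ell(B_1)-\mathbf E\ell(B_1)=\int_0^1K_y\,dB_y,\qquad K_y=\mathbf E[\ell'(B_1)\mid B_y].$$
For $y<1$, $K_y$ is a strict convex combination of $\kappa_+$ and $\kappa_-$, so $|K_y|\le1$. The exponential martingale has mean one, whence
$$e^{-u^2/2}\,\mathbf Ee^{u\ell(\xi)}\le e^{u\mathbf E\ell(\xi)}.\tag{13}$$
For $u\ne0$ this is strict unless $\kappa_+=\kappa_-\in\{-1,1\}$.

Lemma A.5 now applies, so (12) and (13) are equalities almost surely. In particular both $1-tD_\pm$ are nonzero. The third claim of the lemma then gives convergence of the training code in $W_2$.

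**Step 2 (nonzero overlap).** Suppose $m\ne0$. Then $s\neq0$ with positive probability, so $\kappa_+=\kappa_-=\pm1$. Thus $t$ is real and $H_t$ is a monotone bi-Lipschitz bijection. The second claim of Lemma A.5 says that $H_t(h)=s+r\xi$.

Suppose $H_t$ were decreasing. Then $tD_\pm>1$, so $tf(h)$ would be a decreasing function of $s+r\xi$. Since $s$ is centered, $\mathbb E[s\,tf(h)]\le0$. But (5) gives
$$\mathbb E[s\,tf(h)]=tM|m|^2=|m|^2\,\mathbb E[tDh^2]>0 .$$
Hence $H_t$ is increasing and the state is balanced.

**Step 3 (zero overlap).** Suppose $m=0$. By Lemma A.5, $h$ has each sign with probability $1/2$, and its second moment given the sign is $|1-tD_\pm|^{-2}$. Therefore
$$M=\mathbb E\frac D{|1-tD|^2},\qquad F=\mathbb E\frac{D^2}{|1-tD|^2}.$$
Since $\gamma=|t|^2F$, we obtain $\mathbb E|J_t|^2=\gamma$. Writing $\gamma/t=\bar tF$ shows that (11) holds for this possibly complex $t$.

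**Step 4 (local minima with zero overlap).** Suppose also that the points are local minima with $\Gamma_n\ge c$. For two-slope activations $\Gamma_n=\langle hf(h)\rangle$, so $M>0$ and $\max D_\pm>0$.

Only $o(n)$ of the $h_\mu$ vanish. Take a unit vector $y\in\mathbb R^N$ orthogonal to $b_n$ and to the corresponding $g_\mu$. The risk is smooth near the minimum along the great circle in the direction $(0,y)$. The second-order condition there is
$$y^\top G^\top\mathrm{diag}(f_{\varrho_n}'(h))Gy/n\le\langle hf_{\varrho_n}(h)\rangle .$$
By Lemma A.1, $\mu_D$ is supported in $(-\infty,M]$.

For real $\zeta>M$, the function $t(\zeta)$ is positive and decreasing, and tends to $0$ at infinity. By continuity from the upper half-plane, it satisfies $\mathbb EJ_{t(\zeta)}^2\le\gamma$ and (7). That bound keeps $1-t(\zeta)D_\pm$ positive and away from $0$.

Since $\max D_\pm>0$, the limit $t_*=t(M+)$ is finite. It solves (11), and satisfies $t_*D_\pm<1$ and $\mathbb EJ_{t_*}^2\le\gamma$.

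Suppose $t\ne t_*$. Subtracting the two instances of (11) gives $\mathbb E[J_tJ_{t_*}]=\gamma$. Then $\mathbb E|J_t-J_{t_*}|^2\le\gamma+\gamma-2\gamma=0$, a contradiction. So $t=t_*$ and the state is balanced. ∎

### B.2 Proof of Theorem 3.1

First we check that a local minimum with nonzero output is stationary in the sense of Definition 1.1. Let $T=\{\mu:h_\mu>0\}$. Near the minimum, on the unit sphere, the gain is at least $\frac1n\sum_{\mu\in T}(x_\mu^\top w)^2$, with equality at the minimum itself. So the minimum is a local maximizer of this quadratic form, and hence a leading eigenvector. Therefore
$$\langle f(h)^2\rangle=\Gamma_n\ge\max_{\mu\in T}|x_\mu|^2/n\ge N/2n .$$

By B.1, all limit states arising from either set in the theorem are balanced. For ReLU, $f(h)=h_+$ and $\Gamma_n\to F=M$. The positive part of $H_t(h)$ is $(1-t)h_+$, so $\Gamma\to(1-t)^2F$. Hence
$$\sqrt{\Gamma_n}-\sqrt\Gamma\to t\sqrt F=\pm r\sqrt\gamma,$$
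which is (1).

By Steps 2 and 3 of B.1, every limit state satisfies (11). Write $p$ also for the limit $Q(h>0)$ of the active fraction. Then (11) reads $F=\gamma/t+p/(1-t)$, that is,
$$F+\gamma-p=Ft+\gamma/t .$$
If $m\ne0$, the right side is $\pm\sqrt{\gamma F}\,(r+1/r)$. If $m=0$, then $r=1$ and the right side is $2F\,\mathrm{Re}\,t$, whose modulus is at most $2\sqrt{\gamma F}$. This proves (2). ∎

### B.3 Proof of Theorem 4.1, second item

Since $Q(h=0)=0$, condition (4) passes to the limit, with $\tau=\sqrt{\gamma/F}\ge t_0$. On $[0,\tau]$, the function $u\mapsto D/(1-uD)^2$ has derivative $2D^2/(1-uD)^3\ge0$. So Lemma A.3 applies at $u=t_0$.

Also $H_{t_0}'\ge c$. Thus $H_{t_0}$ is an increasing bi-Lipschitz bijection and $Z_{t_0}\equiv1$. Lemma A.5 with $\upsilon=0$ shows that the state is balanced. ∎

## C Proof of Theorem 4.1, third item

Now $f$ is odd and bounded. Suppose, for a contradiction, that some limit state has $m=0$ and $\liminf W^2\ge\gamma$.

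For $z\in\mathbb R^n$, let $Y(z)$ consist of the Gaussian quantiles of orders $j/(n+1)$, arranged in the same order as $z$. Put $\Delta(z)=z-Y(z)$. Then $\|\Delta(z)\|_n$ is the distance from $z$ to the set of permutations of these quantiles. Along our sequence, $W=\|\Delta(z)\|_n+o(1)$.

**Step 1 (the bound of [7]).** For compact $K\subset\mathbb R^n$ and a standard Gaussian vector $\boldsymbol\xi$, Gordon's min–max inequality [17] gives
$$\mathbf E\min_{|b|=1,\,z\in K}|Gb-z|\ge\mathbf E\,\mathrm{dist}(\boldsymbol\xi,K)-\sqrt N .$$
Take $K=\{\|z\|_n\le C,\ \|\Delta(z)\|_n\ge\sqrt\gamma+\epsilon\}$. Since $\mathbf E\|\Delta(\boldsymbol\xi)\|_n\to0$, the right side is at least $(\epsilon-o(1))\sqrt n$. Gaussian concentration then gives, almost surely,
$$\limsup_n\sup_{|b|=1}\|\Delta(Gb)\|_n^2\le\gamma .\tag{14}$$
In particular $\|\Delta(z)\|_n^2\to\gamma$ along our sequence.

**Step 2 (a second stationarity equation).** The law of $z$ under $Q$ has no atoms. A perturbation with $\|z'-z\|_n=O(\epsilon)$ therefore changes most normalized ranks very little. The squared quantiles are uniformly integrable, so
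$$\|Y(z')-Y(z)\|_n\to0\tag{15}$$
uniformly over such $z'$, as $n\to\infty$ and then $\epsilon\to0$. Expanding the square and using $\|z-Y(z')\|_n\ge\|\Delta(z)\|_n$ gives
$$\|\Delta(z')\|_n^2\ge\|\Delta(z)\|_n^2+2\langle(z'-z)\Delta(z)\rangle-o(\epsilon).$$
Rotate $b_n/|b_n|$ by an angle $\epsilon$ towards $\Pi_{b_n}G^\top\Delta(z)$. Then (14) forces $|\Pi_{b_n}G^\top\Delta(z)|/n\to0$.

**Step 3 (the two equations coincide).** Take $y(b)$ as in A.3. Let $\mathcal A(b)$ be the area, for $\|\cdot\|_n$, of the parallelogram spanned by $y(b)$ and $\Delta(z(b))$. The conditioning used for (9), applied to both vectors, gives
$$\mathbf E\int_{|b|\le2}\mathbf 1\big\{|\Pi_bG^\top y(b)|\le\epsilon n,\ |\Pi_bG^\top\Delta(z(b))|\le\epsilon'n\big\}\,\mathcal A(b)^{N-1}db\le\omega_N(C\epsilon\epsilon')^Ne^{o(n)} .$$
The same bound holds almost surely for all rational parameters.

Given $\epsilon'$, take $\epsilon$ small and $(\varrho',m')$ close to $(\varrho,0)$. By (5), (15) and Step 2, both constraints hold on the ball of radius $\epsilon/C$ around $b_n$, and $\mathcal A(b)\ge\mathcal A(b_n)-\epsilon'$ there. Comparing volumes gives $\limsup\mathcal A(b_n)\le C\epsilon'$.

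Since $\epsilon'$ is arbitrary and $F>0$, there is a real $t$ such that $\|\Delta(z)-tf(z)\|_n\to0$ along a subsequence. Necessarily $t^2F=\gamma$. Changing the signs of $f$, $M$ and $t$ preserves (8), so we may assume $t>0$.

**Step 4 (stability).** Under $Q$, the variable $Y=H_t(z)$ is standard Gaussian, and $z=\chi(Y)$ for an increasing function $\chi$ with $H_t\circ\chi=\mathrm{id}$. The function $\bar\Delta(y)=\chi(y)-y=tf(\chi(y))$ is bounded, and $\mathbb E\bar\Delta(Y)^2=\gamma$.

Differentiating $H_t\circ\chi=\mathrm{id}$ shows that, almost surely, $1-tD>0$ and $\bar\Delta'(Y)=J_t$. Let $\chi_s\ge0$ be the singular part of the measure $d\chi$. Integration by parts gives
$$tM=\mathbb E[(Y+\bar\Delta)\bar\Delta]=\mathbb EJ_t+\int\phi\,d\chi_s+\gamma .$$
In particular $J_t$ is integrable. For $0<u<t$,
$$u\psi'(u)=uM-\mathbb EJ_u-\gamma,\qquad u^2\psi''(u)=\gamma-\mathbb EJ_u^2 .$$
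Since $|J_u|\uparrow|J_t|$, both $\psi$ and $\psi'$ extend continuously to $t$, and $t\psi'(t)=\int\phi\,d\chi_s$.

We claim that $t$ minimizes $\psi$ on $(0,t]$. If not, since $\psi(0+)=\infty$, there is an interior minimizer $u$ with $\psi(u)<\psi(t)$. At that point
$$u\Big(M-\mathbb E\frac D{(1-uD)^2}\Big)=u\psi'(u)+u^2\psi''(u)\ge0 .$$
Lemma A.3 and (8) with $\rho=u$ then give
$$\mathrm{KL}<\frac\gamma2\log\frac\gamma{eF}+\psi(t)=\mathbb E\log p_t .$$
However, $z$ takes values in $\chi(\mathbb R)$, where $H_t$ is injective. Hence $\pi_t(\chi(\mathbb R)\mid0)\le1$, and Gibbs' inequality gives $\mathbb E\log p_t\le\mathrm{KL}$. This contradiction proves the claim.

It follows that $\psi'(t)\le0$, so $\chi_s=0$ and $\psi'(t)=0$. It also follows that $\mathbb EJ_t^2\le\gamma$. Otherwise $\psi''$ would be negative just to the left of $t$, and $\psi$ would be smaller there.

**Step 5 (Poincaré).** Since $\chi_s=0$, the map $\chi$ is an absolutely continuous bijection of $\mathbb R$, with odd inverse $H_t$. So $\bar\Delta$ is odd, and
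$$\mathbb E\bar\Delta'(Y)^2\le\gamma=\mathrm{Var}\,\bar\Delta(Y).$$
Thus $\bar\Delta$ attains equality in the Gaussian Poincaré inequality, and must be linear. Being bounded, it is zero. This contradicts $\gamma>0$. ∎
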